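# On-line Learning of Nested Differences of Boxes: Polynomial Time Suffices, but Not for the Optimal Mistake Bound

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Maass and Warmuth asked whether nested differences of $p$ axis-parallel boxes, over a $d$-dimensional grid of side $n$, can be learned on-line with $O(pd\log n)$ mistakes in time polynomial in $p$, $d$ and $\log n$. We show that the class is learnable in polynomial time. Our algorithm is deterministic, proper and robust against noise, and it makes $O((pd)^3\log n)$ mistakes. It also learns decision lists of $k$ threshold tests on $d$ integer attributes with $O(dk^3\log n)$ mistakes.

We then show that the requested bound is unattainable under the sparse LPN assumption, already for the difference of two boxes and with arbitrary hypotheses. For all fixed $p,n\ge2$ and large $d$, the best mistake bound of a polynomial-time learner is $\Theta(pdn)$, with absolute constants. Without a time limit, $O(pd\log n)$ mistakes suffice.

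## 1 Introduction

We study the on-line model of Littlestone [Lit88]. A learner sees one instance at a time, predicts its label, and is then told the label assigned by an unknown target concept. We want both the number of mistakes and the time per trial to be small. For instances with $d$ attributes of $n$ values each, this means polynomial in $d$ and $\log n$.

Maass and Warmuth [MW95] learned an axis-parallel box efficiently with the optimal $O(d\log n)$ mistakes by simulating Winnow on exponentially many virtual variables. Unions of boxes include DNF formulas, so they pointed to a different next step, the *nested differences*
$$B_1-(B_2-(\cdots-(B_{p-1}-B_p)\cdots)).$$
These describe a rule with exceptions, exceptions to the exceptions, and so on. They are efficiently PAC learnable [HSW90]. The open problem of [MW95, Section 7] is to learn them on-line with $O(pd\log n)$ mistakes in time polynomial in $p$, $d$ and $\log n$.

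Each earlier method that we know is superpolynomial in one of these parameters. The halving algorithm has the requested mistake bound but takes exponential time. The closure algorithm [HSW90, Aue97] makes $O(pdn)$ mistakes. The algorithm of [MW95] for unions of boxes has $d$ in the exponent of its running time. One can also regard the target as a decision list over $2dn$ Boolean variables. For lists of length $k$ with $D$ alternations over $v$ variables, Nevo and El-Yaniv [NE02] obtain $O(k^D\log v)$ mistakes. Klivans and Servedio [KS06] obtain $2^{\tilde O(k^{1/3})}\log v$ mistakes in time $v^{\tilde O(k^{1/3})}$.

Our first result is a polynomial-time algorithm with $O((pd)^3\log n)$ mistakes. The difficulty is that a wrong guess about one boundary corrupts what is inferred about all deeper boundaries. Our algorithm guesses slightly beyond the evidence at every boundary, and lets errors spread until it reaches a contradiction. At that moment the *first* boundary that was overshot must lie in a small known window. We do not know which boundary this is, but we can afford to double the weights in all the windows and start again. The weights are kept virtually, in blocks, as in [Aue93, MW95].

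Our second result answers the question of [MW95] negatively, under the assumption that sparse noisy parity equations are pseudorandom (sparse LPN). For all fixed $p,n\ge2$ and large $d$, every efficient learner can be forced to make $pdn/200$ mistakes. In this range the closure algorithm, which searches linearly for each boundary, is optimal among efficient learners to within an absolute constant factor. Fine grids do not restore the requested bound: even $O(d\log n)+\mathrm{poly}(d)$ is impossible for $p=2$. Under a second, less studied assumption, the loss is a power of $d$.

**Other learning models:** The hypotheses of our algorithm are nested differences of $p$ boxes, so it also learns the class in polynomial time from proper equivalence queries [Ang88]. For $p=1$ this is due to Chen and Maass [CM92], with the better bound $O(d^2\log n)$. In the PAC model a consistent nested difference can be found efficiently [HSW90], so $O((pd\log n+\log(1/\delta))/\epsilon)$ examples suffice. The gap that we prove is thus specific to on-line learning. Blum [Blu94] gave a much larger separation of the two models for a class built from cryptographic primitives. Ours holds for the difference of two boxes.

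**Outline of the paper:** Section 2 fixes notation. Section 3 presents the algorithm and Section 4 applies it. Sections 5 and 6 contain the lower bounds. The data structure is described in the appendix.

## 2 Preliminaries

Let $X_n=\{0,\dots,n-1\}$ with $n\ge2$. Logarithms are binary unless a base is shown. A *box* is a product of $d$ possibly empty intervals of $X_n$. We write $\mathrm{ND}^d_{p,n}$ for the class of nested differences of $p$ boxes. Smaller depths are included by taking the last boxes empty. If $B_\ell$ is the first box that does not contain $x$, then $x$ has label $(\ell-1)\bmod 2$. If all boxes contain $x$, its label is $p\bmod2$.

A *threshold list* over a domain $X$ is given by known functions $\varphi_1,\dots,\varphi_m:X\to\{1,\dots,n\}$, known labels $b_1,\dots,b_{m+1}$, and an unknown vector $\theta\in\{0,\dots,n\}^m$. Rule $j$ *fires* on $x$ if $\varphi_j(x)>\theta_j$. The value $f_\theta(x)$ is $b_j$ for the first rule $j$ that fires, and $b_{m+1}$ if no rule fires. Rule $j$ is *active* if $\theta_j<n$.

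The class $\mathrm{ND}^d_{p,n}$ is exactly a class of threshold lists with $m=2pd$. For $\ell=1,\dots,p$ in turn, take $2d$ rules with label $(\ell-1)\bmod2$ and with the functions $x_i+1$ and $n-x_i$, for $i=1,\dots,d$. The last label is $p\bmod 2$.

A sequence of examples has $z$ *classification errors* with respect to a concept if $z$ of its labels disagree with that concept. For the lower bounds we call a learner *efficient* if its time in trial $t$ is polynomial in $p$, $d$, $\log n$ and $t$. It may be randomized and may use any hypotheses. Its mistake bound is the supremum of its expected number of mistakes over fixed sequences that are consistent with a target.

## 3 The Overshoot Algorithm

The algorithm has an integer parameter $s\ge1$, an upper bound on the number of active rules. It keeps a weight $w_j(c)$ for each rule $j$ and each $c\in\{0,\dots,n-1\}$. All weights start at one. Write
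$$w_j[a,h)=\sum_{a\le c<h}w_j(c),\qquad W_j=w_j[0,n).$$

The algorithm works in *phases*, and the weights change only at the end of a phase. Each rule has an *anchor* $a_j\in\{0,\dots,n\}$, which is set to $0$ when a phase begins. The anchor determines the hypothesis threshold
$$h_j=\max\Big\{h\in\{a_j,\dots,n\}\;:\;w_j[a_j,h)\le \frac{W_j}{3s}\Big\}. \tag{1}$$
The possibly empty interval $[a_j,h_j)$ is the *window* of rule $j$. On instance $x$ the algorithm predicts $f_h(x)$. After a mistake it takes one of two steps.

- **Advance.** If some rule of $f_h$ fires on $x$, let $j$ be the first. Set $a_j:=\varphi_j(x)$ and recompute $h_j$.
- **Restart.** If no rule of $f_h$ fires on $x$, double $w_j(c)$ for every $j$ and every $c\in[a_j,h_j)$. Begin a new phase.

If (1) is replaced by $h_j=a_j$, one obtains the closure algorithm. Doubling a light set that is known to meet the solution is the idea behind the promotions of Winnow [Lit88] and Clarkson's reweighting [Cla95]. The following lemma supplies such a set.

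**Lemma 1:** *Suppose that a phase ends with a restart and that all its examples are labeled by $f_\theta$. Then at the restart $a_j\le\theta_j<h_j$ for some $j$.*

**Proof:** The symbols $a_j$ and $h_j$ denote the values at the restart. An advance moves an anchor beyond the old hypothesis threshold, so the hypothesis thresholds never decrease during a phase.

The last example $x$ of the phase satisfies $\varphi_i(x)\le h_i$ for all $i$, and its label is not $b_{m+1}$. Some rule $i$ of the target therefore fires on it, and $\theta_i<\varphi_i(x)\le h_i$. Let $j$ be the least index with $\theta_j<h_j$. If $a_j=0$ we are done.

Otherwise let $x'$ be the example that caused the last advance of rule $j$, so that $a_j=\varphi_j(x')$. No hypothesis rule $i<j$ fired on $x'$. By monotonicity and the choice of $j$,
$$\varphi_i(x')\le h_i\le\theta_i\qquad\text{for all }i<j.$$
So no target rule before $j$ fires on $x'$. The label of $x'$ is not $b_j$, hence target rule $j$ does not fire either. This gives $\theta_j\ge\varphi_j(x')=a_j$. ∎

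**Theorem 1:** *On any sequence with at most $z$ classification errors with respect to a threshold list with at most $s$ active rules, the algorithm makes at most*
$$3ms\,(2s\log n+2z+1)$$
*mistakes. It need not know $z$. A prediction takes one evaluation of each $\varphi_j$ and $m$ comparisons. An update takes time polynomial in $m$, $s$, $\log n$ and $z$.*

**Proof:** Consider an advance that moves $a_j$ from $a$ to $a'$. Just before it, $h_j<a'\le n$. The maximality in (1) gives $w_j[a,a')>W_j/(3s)$. Within a phase these intervals are disjoint, so each rule advances at most $3s-1$ times. A phase thus contains at most $m(3s-1)+1\le3ms$ mistakes, whether or not its labels are correct.

Suppose that $R$ restarts have occurred, and let $S$ be the set of active rules of the target. At least $R-z$ of the completed phases contain no classification error. By Lemma 1, each of these doubles $w_j(\theta_j)$ for some $j$ with $\theta_j<h_j\le n$, that is, for some $j\in S$. Weights never decrease, and a restart multiplies each $W_j$ by at most $1+1/(3s)$. Therefore
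$$2^{R-z}\le\prod_{j\in S}w_j(\theta_j)\le n^s\Big(1+\frac1{3s}\Big)^{sR}\le n^se^{R/3}\le n^s2^{R/2}.$$
Hence $R\le2s\log n+2z$. There are at most $R+1$ phases, which gives the mistake bound. The time bound is proved in the appendix. ∎

## 4 Efficient On-line Learning of Nested Differences and Decision Lists

**Theorem 2:** *There is a deterministic on-line algorithm with hypotheses in $\mathrm{ND}^d_{p,n}$ that makes $O((pd)^3\log n+(pd)^2z)$ mistakes on any sequence with at most $z$ classification errors with respect to a concept in $\mathrm{ND}^d_{p,n}$. It predicts with $O(pd)$ comparisons and updates in time polynomial in $p$, $d$, $\log n$ and $z$.*

**Proof:** Apply Theorem 1 to the representation in Section 2, with $s=m=2pd$. Every vector $h$ describes $p$ boxes. ∎

Without noise, the depth need not be known. Try the depths $1,2,4,\dots$, and abandon a guess when its mistake bound is exceeded. This costs a constant factor, and the hypotheses have depth less than $2p$.

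The order and the labels of the rules need not be known either. A *chain* is a family of subsets of $X$ that is totally ordered by inclusion. We assume that membership in the $i$th set of a chain can be tested efficiently.

**Theorem 3:** *Let $\mathcal F$ be a union of $w$ given chains of $n$ sets each. Decision lists with at most $k$ tests of the form "$x\in E$", where $E\in\mathcal F$, can be learned with $O(wk^2(k\log n+z))$ mistakes in the presence of $z$ classification errors. The time per trial is polynomial in $w$, $k$, $\log n$ and $z$.*

**Proof:** For a chain $E_1\supseteq\dots\supseteq E_n$ let $\varphi(x)=1+|\{i:x\in E_i\}|$. This value is found by binary search, and $x\in E_i$ holds exactly when $\varphi(x)>i$. For each of the $k$ positions in the list, take $2w$ rules, one for each choice of chain and label. To allow either default label, add a last rule with $\varphi\equiv1$ and label $1$, and let $b_{m+1}=0$. The target is a threshold list with $m=2kw+1$ rules, at most $k+1$ of them active. Apply Theorem 1 with $n+1$ in place of $n$. ∎

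The tests $x_i\ge c$ and $x_i\le c$ on $X_n^d$ form $2d$ chains. Decision lists of $k$ such tests are therefore efficiently learnable with $O(dk^3\log n)$ mistakes.

## 5 Lower Bounds for Efficient Learners

We use the following standard assumption. It is stated for circuits, as is usual in cryptography.

**Assumption A (sparse LPN):** *Fix $k\ge3$, $\delta\in(0,1/2)$ and $\gamma>0$. Let $\sigma\in\mathbb F_2^N$ be uniform. Draw $\lfloor N^{k/2-\gamma}\rfloor$ independent samples $(I,\sum_{i\in I}\sigma_i+e)$, where $I$ is a uniform $k$-subset of $\{1,\dots,N\}$ and the bit $e$ is $1$ with probability $\delta$. Every family of polynomial-size circuits has advantage $o(1)$ in distinguishing these samples from samples whose second components are independent uniform bits.*

Assumptions of this form go back to Alekhnovich [Ale03]. See [BBTV24] for an overview and [KMOW17] for sum-of-squares lower bounds below $N^{k/2}$ samples. Related assumptions were used against improper learning in [DLS14, Dan16]. We need only odd $k$ and $\gamma=1/4$. Some assumption is necessary, because the halving algorithm is efficient if $\#\mathrm P$ functions can be computed in polynomial time.

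**Theorem 4:** *Suppose that Assumption A holds.*

*(a) Fix $p\ge2$ and $n\ge2$. For all sufficiently large $d$, any given efficient learner for $\mathrm{ND}^d_{p,n}$ has mistake bound at least $pdn/200$.*

*(b) For every $C$ there is an $n_0$ with the following property. For every efficient learner, every constant $c$, all sufficiently large $d$, and all $n$ with $n_0\le n\le2^{d^c}$, the mistake bound on $\mathrm{ND}^d_{2,n}$ exceeds $Cd\log n$.*

Part (a) is tight. The proof of Lemma 1 applies to the closure algorithm, whose windows are empty, so on consistent data it never restarts. Each of its mistakes increases an anchor, and there are at most $mn=2pdn$ of them.

The proof of Theorem 4 passes through a Boolean problem. Its instances are pairs $(u^0,u^1)\in\{0,1\}^F\times\{0,1\}^F$. Call a sequence of at most $F$ examples *$s$-simple* if it is labeled by
$$\neg g_0(u^0)\wedge g_1(u^1),$$
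where $g_0$ and $g_1$ are monotone disjunctions with at most $s$ variables in total.

Let $s=s(F)$ and $M=M(F)$, with $s\ge1$ for large $F$. We call the pair $(s,M)$ *hard* if the following holds for every polynomial $Q$ and all sufficiently large $F$. Every randomized on-line predictor whose first $F$ trials are computed by a circuit of size $Q(F)$ makes at least $M$ expected mistakes on some $s$-simple sequence.

The first lemma shows that an ordered coordinate can serve as a fresh Boolean variable many times, until it becomes relevant.

**Lemma 2:** *Let $(s,M)$ be hard, fix an efficient learner, and put $F=\lfloor d/5\rfloor$. The following hold for all sufficiently large $d$.*

*(a) If $p,n\ge2$ are fixed and $\lfloor p/2\rfloor(n-1)s\le F$, the mistake bound on $\mathrm{ND}^d_{p,n}$ is at least $\lfloor p/2\rfloor(n-1)M$.*

*(b) If $c$ is fixed, $\nu$ and $n$ are integers with $2\le\nu\le n\le2^{d^c}$, and $(\nu-1)s\le F$, the mistake bound on $\mathrm{ND}^d_{2,n}$ is at least $(\nu-1)\lfloor\log_\nu n\rfloor M$.*

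**Proof:** (a) Let $P=\lfloor p/2\rfloor$. Reserve two pools of $2F$ coordinates each, and $P$ further coordinates called selectors. We construct the examples together with boxes $B_1,\dots,B_{2P}$. Initially the only constraints on the boxes are that selector $\ell$ equals $0$ in $B_{2\ell+1}$, for $1\le\ell<P$.

There is one round for each pair $(\ell,v)$ with $1\le\ell\le P$ and $1\le v\le n-1$, in lexicographic order. Each round *retires* at most $s$ coordinates, so each pool always has at least $F$ unretired coordinates.

In round $(\ell,v)$ fix $F$ unretired coordinates in each pool. Encode $(u^0,u^1)$ by writing $v\cdot u^0$ on those of the first pool and $v\cdot u^1$ on those of the second. Set selector $\ell$ to $1$ and all other coordinates to $0$.

Running the learner on the fixed examples of the earlier rounds, and then on encoded instances, gives a predictor for the Boolean problem. Its circuit size is bounded by one polynomial in $F$ for all rounds. So some $s$-simple sequence causes at least $M$ expected mistakes, and we append its encoding. Let $g_0,g_1$ be its disjunctions. For each coordinate $i$ that carries a variable of $g_0$, add the constraint $x_i<v$ to $B_{2\ell-1}$. Do the same for $g_1$ and $B_{2\ell}$. Retire these coordinates.

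It remains to check that the final boxes label all examples correctly. Let $x$ come from round $(\ell,v)$.

- It satisfies the constraints from earlier rounds, since it is zero on the coordinates they retired.
- It satisfies the constraints from rounds $(\ell,v')$ with $v'>v$, since its coordinates are at most $v$.
- It satisfies the constraints on selectors $1,\dots,\ell-1$.

Apart from the constraints of round $(\ell,v)$ itself, all others concern boxes of index greater than $2\ell$. Thus $x$ lies in $B_1,\dots,B_{2\ell-2}$. It lies outside $B_{2\ell-1}$ exactly when $g_0(u^0)=1$, and outside $B_{2\ell}$ exactly when $g_1(u^1)=1$. If $\ell<P$, it lies outside $B_{2\ell+1}$. Its label is therefore $\neg g_0(u^0)\wedge g_1(u^1)$, as required. Summing over the rounds proves (a).

(b) Consider the construction with $P=1$ and grid side $\nu$. No selector is needed. Each pool coordinate $i$ belongs to a box that is fixed in advance. It ends with a single constraint $x_i\le\tau_i$, where $\tau_i=\nu-1$ if it was never retired.

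Carry out this construction $L=\lfloor\log_\nu n\rfloor$ times, starting each repetition with all coordinates unretired. Let $\tau_i^{(e)}$ be the threshold produced in repetition $e$. During that repetition, present the value $x_i$ to the learner as the number whose $L$ digits in base $\nu$, most significant first, are
$$\tau_i^{(1)},\dots,\tau_i^{(e-1)},x_i,0,\dots,0.$$
The final threshold of coordinate $i$ has digits $\tau_i^{(1)},\dots,\tau_i^{(L)}$. The presented number exceeds it exactly when $x_i>\tau_i^{(e)}$. Hence one difference of two boxes labels all repetitions correctly. The whole sequence has at most $L(\nu-1)F\le d^cF^2$ examples, so the predictors of all rounds again have a common polynomial size bound. Each of the $L(\nu-1)$ rounds contributes at least $M$ expected mistakes. ∎

**Lemma 3:** *Under Assumption A, the pair $(\eta F,F/6)$ is hard for every fixed $\eta\in(0,1]$.*

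We will construct examples with pseudorandom labels that mostly agree with a short disjunction. Three known devices are used. Grouping equations by a common part is familiar from the refutation of random XOR formulas [BM16]. The terms in Step 2 adapt the DNF approximator for parity of Blais and Tan [BT15]. Giving each example a private variable is a standard way to absorb noise (see [FS99]).

**Proof:** Choose a constant $q=2^\lambda\ge30/\eta$, and put
$$G=\mathbb F_2^\lambda,\qquad r=2\lambda^2,\qquad K=2^r,\qquad k=2K-1,\qquad\delta=\frac1{\lambda q^2}.$$
Note that $k/2-1/4=K-3/4$. Let $T=\lfloor F/2\rfloor$, and let $N$ be least with $\lfloor N^{K-3/4}\rfloor\ge qF$. Then $F$ is polynomial in $N$, and $N^{K-1}=o(F)$.

Take a uniform secret $\sigma\in G^N$ and write $\sigma(I)=\sum_{i\in I}\sigma_i$. Draw $qF$ samples $(I,\sigma(I)+e)$, where $I$ is a uniform $k$-set and the $\lambda$ bits of $e$ are independently $1$ with probability $\delta$. These samples are indistinguishable from samples with uniform values in $G$. To see this, replace the $\lambda$ bit positions by uniform bits one at a time. The positions have independent secrets and noise, so Assumption A applies to each replacement.

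*Step 1: Groups.* Call the $K-1$ smallest elements of $I$ its *center* and the other $K$ elements its *leaf*. Divide the samples into groups of $q$ with a common center, looking only at the index sets. Fewer than $q$ samples per center are left over. So for large $F$ there are at least $F-N^{K-1}\ge T$ groups, and we keep $T$ of them. Each group will yield one example.

Consider a group with center $C$. Index its samples by $j\in G$, with leaves $L_j$, values $v_j$ and noise $e_j$. Draw a uniform label $y\in\{0,1\}$ and put $o_j=v_j+y\cdot j$. Then
$$\sigma(L_j)+o_j=\sigma(C)+y\cdot j+e_j. \tag{2}$$
In the absence of noise, $y=1$ implies $\sigma(L_j)=o_j$ for exactly one $j$. If $y=0$, this equation holds for no $j$ unless $\sigma(C)=0$.

*Step 2: Testing a leaf while omitting one position.* Let $L$ be a leaf and $o\in G$. Name the elements of $L$, in increasing order, by the strings $\pi\in\{0,1\}^r$. Fix a map $\mu:\{1,\dots,r\}\to\{1,\dots,\lambda\}$ that takes each value $2\lambda$ times. For $\xi\in G^L$ and $1\le\ell\le r$ define the bits
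$$S_\ell(\xi)=\sum_{\pi:\,\pi_\ell=0}(\xi_\pi)_{\mu(\ell)},\qquad S'_\ell(\xi)=\sum_{\pi:\,\pi_\ell=1}(\xi_\pi)_{\mu(\ell)}.$$
For $\pi\in\{0,1\}^r$, *term $\pi$ of $(L,o)$* is the condition that, for every $\ell$,
$$S_\ell(\xi)=0\ \text{ if }\pi_\ell=1,\qquad\qquad S'_\ell(\xi)=o_{\mu(\ell)}+1\ \text{ if }\pi_\ell=0.$$
This condition does not depend on $\xi_\pi$. With $\Delta=\xi(L)+o$, the second equation is equivalent to $S_\ell(\xi)=\Delta_{\mu(\ell)}+1$. Two facts follow.

(i) If $\Delta=0$, then $\xi$ satisfies the term given by $\pi_\ell=S_\ell(\xi)+1$.

(ii) If bit $i$ of $\Delta$ is $1$ and $\xi$ satisfies some term, then $S_\ell(\xi)=0$ for all $2\lambda$ indices $\ell$ with $\mu(\ell)=i$.

The linear forms $S_\ell$ are linearly independent, since the position whose only zero is in place $\ell$ occurs in $S_\ell$ alone. For fixed $i$ and uniform $\xi$, the conclusion of (ii) therefore has probability $2^{-2\lambda}=q^{-2}$.

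*Step 3: A disjunction that is usually right.* Introduce a Boolean variable for each pair $(J,\zeta)$, where $J$ is a $(K-1)$-subset of $\{1,\dots,N\}$ and $\zeta\in G^J$. Their number is $V\le(qN)^{K-1}=o(F)$.

In the example made from a group, set $(J,\zeta)$ to $1$ exactly when there are $j$ and $\pi$ such that $J$ is $L_j$ without position $\pi$, and $\zeta$ satisfies term $\pi$ of $(L_j,o_j)$. These values are computed in polynomial time from the pairs $(L_j,o_j)$ alone. Let $g$ be the disjunction of all variables $(J,\sigma|_J)$. Then $g=1$ exactly when $\sigma|_{L_j}$ satisfies some term of $(L_j,o_j)$ for some $j$.

We claim that $\Pr[g\ne y]\le3/q$ for each example. Fix all index sets. Some $e_j$ in the group is nonzero with probability at most $q\lambda\delta=1/q$, and $\sigma(C)=0$ with probability $1/q$. Suppose that neither event occurs.

If $y=1$, then (2) and (i), applied to $j=\sigma(C)$, give $g=1$. If $y=0$, then every leaf has $\Delta=\sigma(C)$. Let $i$ be the first nonzero bit of $\sigma(C)$. For $g$ to be $1$, some leaf must satisfy the conclusion of (ii) for this $i$. Each $L_j$ is disjoint from $C$, so $\sigma|_{L_j}$ is uniform given $\sigma(C)$ and the noise. A union bound over the $q$ leaves gives probability at most $1/q$. This proves the claim.

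*Step 4: Simple sequences.* In example $t$, let $u^0$ be the $t$th unit vector. Let $u^1$ consist of the $V$ variables of Step 3, followed by the $t$th unit vector of length $F-V\ge T$. Each example thus has one private variable in $u^0$ and one in $u^1$.

Let $g_0$ contain the private variables in $u^0$ of the examples with $y=0$ and $g=1$. Let $g_1$ contain the variables of $g$, together with the private variables in $u^1$ of the examples with $y=1$ and $g=0$. Then $\neg g_0\wedge g_1$ labels every example correctly. By Markov's inequality, with probability at least $9/10$ the disjunction $g$ errs on at most $30T/q\le\eta F/2$ examples. Since $V=o(F)$, the sequence is then $\eta F$-simple for large $F$.

*Step 5: Unpredictability.* If the sample values are uniform, then the $o_j$ are uniform and independent of the labels. In that case every predictor makes $T/2$ expected mistakes. Given a predictor of size $Q(F)$, we obtain a distinguisher of size polynomial in $N$: construct the sequence, run the predictor, and report whether it errs in a uniformly chosen trial.

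It follows that for all large $F$, every such predictor makes at least $0.49T$ expected mistakes on the sequence made from genuine samples. Otherwise we would have advantage at least $0.01$ for infinitely many $N$. Sequences that are not $\eta F$-simple contribute at most $0.1T$ to this expectation. So some $\eta F$-simple sequence causes at least $0.39T\ge F/6$ expected mistakes. ∎

**Proof of Theorem 4:** For (a), apply Lemma 3 with $\eta=1/(\lfloor p/2\rfloor(n-1))$, and then Lemma 2(a). Since $\lfloor p/2\rfloor\ge p/3$ and $n-1\ge n/2$, the resulting bound $\lfloor p/2\rfloor(n-1)\lfloor d/5\rfloor/6$ is at least $pdn/200$ for large $d$.

For (b), choose a constant integer $\nu\ge2$ with $\nu-1>62\,C\log\nu$, and put $n_0=\nu$. Apply Lemma 3 with $\eta=1/(\nu-1)$, and then Lemma 2(b). For large $d$ the mistake bound is at least
$$(\nu-1)\cdot\frac{\log n}{2\log\nu}\cdot\frac d{31}>Cd\log n.\qquad∎$$

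## 6 A Polynomial Gap

Theorem 4(b) shows that efficient learners lose an unbounded factor. We now show that the loss is a power of $d$, unless one can certify a very weak expansion property of random bipartite graphs.

Fix $0<\alpha<\beta\le1$. Put $\kappa=\lceil F^\alpha\rceil$, $T=\lfloor F^\beta\rfloor$ and $\rho=2\ln T/\kappa$. A *random matrix* is an $F\times T$ Boolean matrix whose entries are independently $1$ with probability $\rho$. A matrix is *shrinking* if some $\kappa$ rows have all their ones within $\kappa$ columns. A random matrix is shrinking with probability at most $(FT)^\kappa(1-\rho)^{\kappa(T-\kappa)}=o(1)$. A *refuter* is a randomized circuit that accepts a random matrix with probability at least $2/3$, and accepts each shrinking matrix with probability at most $1/3$.

**Assumption B:** *There are $0<\alpha<\beta\le1$ such that, for every polynomial $Q$, refuters of size $Q(F)$ exist for only finitely many $F$.*

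This is a polynomial-degree analogue of the unbalanced expansion assumptions in [ABW10, CDM17]. It is less studied than Assumption A, and we do not claim that it follows from those assumptions. It is used only in this section.

**Theorem 5:** *Under Assumption B, for every constant $c$ and for $d\le n\le2^{d^c}$, every efficient learner for $\mathrm{ND}^d_{2,n}$ has mistake bound*
$$\Omega\Big(d^{\,1+\beta-\alpha}\,\frac{\log n}{\log d}\Big).$$

**Proof:** We show that $(2\kappa,T/12)$ is hard. Let $F$ be large, and suppose that a predictor of polynomial size makes fewer than $T/12$ expected mistakes on every $2\kappa$-simple sequence. As in [DLS14], we turn it into a refuter.

Given a matrix, draw independent uniform labels $y_1,\dots,y_T$. In example $t$, let $u^0$ be the $t$th unit vector. If $y_t=0$, let $u^1$ be column $t$ of the matrix. If $y_t=1$, let $u^1$ be a fresh column whose entries are independently $1$ with probability $\rho$. Accept if the predictor makes at least $T/3$ mistakes.

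For a random matrix the labels are independent of the instances. The number of mistakes is binomial with mean $T/2$, so we accept with probability $1-o(1)$.

For a shrinking matrix, let $g_1$ be the disjunction of the $\kappa$ variables that correspond to the witnessing rows. A fresh column fails to satisfy $g_1$ with probability $(1-\rho)^\kappa\le T^{-2}$. At most $\kappa$ examples with label $0$ satisfy $g_1$, and we put their private variables into $g_0$. So the sequence is $2\kappa$-simple with probability at least $1-1/T$. By Markov's inequality we accept with probability at most $1/4+1/T\le1/3$.

By Assumption B such predictors exist for only finitely many $F$, so the pair is hard. Apply Lemma 2(b) with $\nu=\lfloor F/(2\kappa)\rfloor+1\le d$. ∎

## 7 Conclusions

Nested differences of boxes, and decision lists over any polynomial number of chains, are learnable on-line in polynomial time with a logarithmic dependence on the number of thresholds. This result is unconditional. Under sparse LPN, the combination of efficiency and an optimal mistake bound that [MW95] achieved for one box is impossible for the difference of two.

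We have determined the best efficient mistake bound when $p$ and $n$ are fixed, but not for fine grids. There the exponent of $d$ in the coefficient of $\log n$ is at most $3$, and it exceeds $1$ under Assumption B. It would be interesting to find its value, and to obtain a polynomial gap from Assumption A alone. It also remains open whether the factor $w$ in Theorem 3 can be replaced by $\log w$, even at the price of a larger power of $k$. This contains the problem of learning Boolean decision lists attribute-efficiently.

## Appendix: The time bound for Theorem 1

For each rule we store a sorted list of intervals on which its weights are constant, together with their weights. A restart doubles the weights on one interval per rule, which creates at most two new breakpoints. After $R$ restarts each list has at most $2R+1$ entries, and each weight is an integer of value at most $2^R$.

One pass through the list of rule $j$ gives $W_j$. A second pass starts at $a_j$ and accumulates weight until the next block would exceed the budget $\lfloor W_j/(3s)\rfloor$. One integer division then locates $h_j$ within that block. If the budget is never exceeded, $h_j=n$.

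An advance therefore takes $O(R+1)$ arithmetic operations, and a restart takes $O(m(R+1))$. All integers have $O(R+\log n+\log s)$ bits. Since $R\le2s\log n+2z$, each update takes polynomially many bit operations. The values $h_j$ are stored, so a prediction does not use the weights. ∎
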